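# A Polynomial Time Approximation Scheme for Data Placement with Independent Random Demands on Identical Disks

Claude

*Autonomous unpublished manuscript*

## Abstract

Files are to be stored on disks that have limited storage and limited bandwidth. Requests for one file share its stored copy, but each request uses bandwidth of its own. The known approximation schemes for this *data placement* problem need the number of requests for every file in advance. We study the problem in which only the distributions of these numbers are known. The files are placed first, the requests are routed after they arrive, and the objective is the expected number of requests served.

We give a deterministic *polynomial time approximation scheme (PTAS)* for any number of identical disks and any independent, explicitly given demand distributions. File sizes are arbitrary, no capacity is exceeded, and nothing is assumed about the means, variances or tails of the demands. The scheme rests on a structural result: up to a small loss per disk, an optimal placement can be replaced by clusters of boundedly many disks, each of which routes its own requests.

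## 1 Introduction

### 1.1 Problem Statement

A server keeps $M$ files on $N$ identical disks. Each disk has storage capacity $C$ and can serve $V$ requests. File $k$ has size $0<c_k\le C$ and receives a random number $D_k$ of requests. The variables $D_1,\dots,D_M$ are independent, and each is given by a finite list of values and rational probabilities.

A *placement* chooses for each file $k$ a set $S_k$ of disks, such that the files on each disk have total size at most $C$. Once the demands are revealed, a maximum flow assigns requests for file $k$ to disks in $S_k$, at most $V$ requests to a disk. The *value* of the placement is the expected number of assigned requests. We seek a placement of maximum value, $OPT$, and call this problem *stochastic data placement (SDP)*. Since the output lists all the disks, running times are measured in $N$ and the input length.

### 1.2 Applications

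With deterministic demands, SDP is the placement problem for media-on-demand systems that Shachnai and Tamir [17] treat as vector packing with a sharable dimension. In such systems, copies of a file also allow load to be shifted when the demand differs from its forecast [20]. A deterministic model does not capture this use.

For example, take $N\ge K$ files of unit size, let $C=K$, and let each demand be $KV$ with probability $1/K$ and zero otherwise. Storing one file per disk is optimal for the mean demands, but its value is only $NV/K$. Storing every file on $K$ disks gives at least $(1-1/e)NV$.

With products as files and plants as disks, SDP is also a *process flexibility* design problem [12], in which each plant has a budget for the products it is equipped to make.

### 1.3 Our Results

For identical disks and independent, explicitly given demands, we obtain the following.

- For every fixed $\varepsilon>0$, a placement of value at least $OPT-\varepsilon NV$ can be found in polynomial time (Sections 3 and 4).
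- **SDP admits a deterministic PTAS** (Theorem 5.3).

For deterministic demands and large $V$, SDP is the multiple knapsack problem with identical bins. Hence it has no fully polynomial scheme unless $P=NP$ [4]. The exponent in our running time grows very rapidly with $1/\varepsilon$. We do not treat non-identical disks or correlated demands.

There are two main obstacles. First, the value is not a sum over disks, since load can be shifted along long paths of shared files. We show in Section 2 that unfolding the short cycles of a placement costs arbitrarily little, which reduces the analysis to trees. Second, one file may have demands on many scales, all served by the same copies. We show that in the unfolded placement these scales can be given separate copies.

### 1.4 Related Work

For deterministic demands, Golubchik et al. [11] gave a PTAS for unit-size files and disks with a common ratio of load to storage. Kashyap and Khuller [13] and Shachnai and Tamir [17] gave schemes for identical disks and a fixed number of file sizes. Theorem 5.3 contains the latter setting as a special case.

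For random demands, most work analyzes particular designs. Aktaş and Soljanin [1] compare standard replication layouts. Simchi-Levi and Wei [18] prove that the long chain is the best 2-regular design in a symmetric system. Chen, Zhang and Zhou [5] and Li, Niu, Wei and Xu [15] determine how many edges are needed to approach full flexibility. DeValve, Pekeč and Wei [7] analyze greedy network design, and Alemán Espinosa et al. [2] give constant-factor guarantees for a related makespan problem. We know of no earlier PTAS for SDP.

Several of our tools have precedents. Ruozzi [16] and Csikvári [6] compare graphs with their lifts for deterministic models, whereas in our comparison every copy of a vertex gets fresh randomness. The treatment of heavy and light edges in Section 4.3 follows work on stochastic matching [3]. Building finite graphs from neighborhood counts of trees follows Elek [9]. We also use linear grouping [10], and our bundling of rare demands is related to Poisson approximation [14].

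## 2 Flows in Networks and in Their Lifts

### 2.1 Basic Properties

We divide all demands by $V$, so that $V=1$. A *network* $G$ is a finite bipartite graph with $|G|$ vertices, called *files* and *disks*. A file $u$ has a random capacity $b_u\ge0$ with finite support, its demand, and is *active* when $b_u>0$. A disk $v$ has capacity $b_v=1$.

A *flow* assigns nonnegative numbers to the edges, such that the total at each vertex (its *load*) is at most its capacity. Let $\nu$ be the maximum value of a flow, and let $\Phi(G)=E\nu$. By duality,

$$\nu=\min\Big\{\sum_u b_u(1-x_u)+\sum_v b_vx_v:\ 0\le x\le 1,\ x_u\le x_v\text{ for each edge }uv\Big\}.\tag{1}$$

We use two results of Topkis [19]. A function on a product of chains is submodular if and only if it has decreasing differences in every pair of arguments. Also, minimizing a submodular function on a product of two lattices over one factor leaves a submodular function of the other. The following properties are used throughout.

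- **(P1)** $\nu$ is nondecreasing, concave and 1-Lipschitz in each demand. Deleting the edges of a disk lowers $\Phi$ by at most 1. Deleting one edge at a file $u$ lowers it by at most $\Pr(b_u>0)$. An assignment that violates capacities can be made a flow at a cost of at most the total violation.
- **(P2)** By (1), $\nu$ is submodular in the demands.
- **(P3)** If $f$ is submodular in two real arguments and $X,X'$ are i.i.d., then $Ef(X,X')\ge Ef(X,X)$. Indeed, $f(x,x')+f(x',x)\ge f(x,x)+f(x',x')$.
- **(P4)** If $Y_i\in[0,1]$ are independent with total mean $w$, then $E\min(1,\sum Y_i)\ge 1-E\prod(1-Y_i)\ge1-e^{-w}$.

### 2.2 Local Flows

In the rest of Section 2, all capacities are scaled to lie in $[0,1]$, and all degrees are at most $d$. For $0<\eta<1$, define on $[0,1]^{|G|}$ the strictly convex function

$$\mathcal E(x)=\sum_u\big(b_u(1-x_u)+\eta x_u^2\big)+\sum_v\big(b_vx_v+\eta(1-x_v)^2\big)+\frac1\eta\sum_{uv}(x_u-x_v)_+^2 .$$

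Let $x^*$ be its minimizer, and let $\Phi_\eta(G)=E\,\mathcal E(x^*)$. Then

$$|\mathcal E(x^*)-\nu|\le\eta|G|.\tag{2}$$

For one direction, substitute an optimum of (1). For the other, lower each $x^*_u$ by $z_u=\max_{v\sim u}(x^*_u-x^*_v)_+$. This gives a feasible point of (1), and $z_u\le z_u^2/\eta+\eta$.

Let $\mathcal T(x)_w$ be the value of $x_w$ that minimizes $\mathcal E$ when the other coordinates are fixed. With $\mu=d/(d+\eta^2)<1$, we have

$$|\mathcal T(x)_w-\mathcal T(y)_w|\le\mu\max_{w'\sim w}|x_{w'}-y_{w'}|.\tag{3}$$

To see this, let $m$ be the maximum on the right, and suppose that $z=\mathcal T(x)_w-\mathcal T(y)_w>0$. The partial derivative in coordinate $w$ is nonpositive at the larger minimizer and nonnegative at the smaller one. Each edge contributes to it a nondecreasing $(2/\eta)$-Lipschitz function of $x_w-x_{w'}$. Subtracting gives $2\eta z\le(2d/\eta)(m-z)_+$, which is (3).

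**Lemma 2.1** *From $d$ and $\eta$ one can compute a radius $r$ and a rule that gives a flow of value at least $\nu-5\eta|G|$. The flow on an edge is determined by the subnetwork on the vertices within distance $r$ of both its endpoints.*

**Proof:** Put $\phi^*_{uv}=(2/\eta)(x^*_u-x^*_v)_+$. The partial derivative at a file $u$ equals its load minus $b_u$ plus $2\eta x_u^*$. A positive load implies $x^*_u>0$, so the load is at most $b_u$. If $x^*_u<1$, the load is at least $b_u-2\eta$. The same holds for disks, with $1-x^*_v$ in place of $x^*_u$. Thus $\phi^*$ is a flow, and

$$\mathcal E(x^*)\le\sum\phi^*_{uv}(1-x^*_u+x^*_v)+\frac1\eta\sum(x^*_u-x^*_v)_+^2+3\eta|G|\le\sum\phi^*_{uv}+3\eta|G|.$$

Choose $i$ with $8d\mu^i\le\eta^2$, and let $x=\mathcal T^i(0)$. By (3), $\|x-x^*\|_\infty\le\mu^i$. Hence $\phi_{uv}=(2/\eta)(x_u-x_v-2\mu^i)_+$ lies between $\phi^*_{uv}-\eta/d$ and $\phi^*_{uv}$. Take $r=i+1$ and apply (2). □

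### 2.3 Lifts of Large Girth

An *$n$-lift* of $G$ has $n$ copies of each vertex and, for each edge, a perfect matching between the copies of its endpoints. The copies of a file have independent demands with the original law.

Every finite multigraph has lifts of arbitrarily large girth. Indeed, index the copies by binary vectors with one coordinate per edge, and let each edge flip its own coordinate. This at least doubles the girth.

To *cross* two edges $uv$ and $u'v'$ is to replace them by $uv'$ and $u'v$.

**Lemma 2.2** *Let $G$ have independent demands. If $G'$ is obtained from two independent copies of $G$ by crossing the two copies of an edge $uv$, then $\Phi_\eta(G')\ge2\Phi_\eta(G)$.*

**Proof:** In $\mathcal E$, replace the term of $uv$ by $(x_u-s)_+^2/\eta$, fix $x_v=t$, and minimize over the other coordinates. The result $F(s,t;b)$ is jointly submodular in $s$, $t$ and the demand vector $b$. The minimum for $G$ is $\min_sF(s,s;b)$. The minimum for $G'$ is $\min_{s,t}\big(F(s,t;b)+F(t,s;b')\big)$, where $b'$ is an independent copy of $b$.

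By continuity, we may restrict $s,t$ to an arbitrarily fine grid, whose points we number $0,1,2,\dots$. Define

$$P(s;b)=\sum_{i<s}\big(F(i+1,i;b)-F(i,i;b)\big),\qquad Q(s;b)=F(s,s;b)-P(s;b).$$

The increments of $Q$ are $F(i+1,i+1;b)-F(i+1,i;b)$. We claim that

$$F(s,t;b)\ge P(s;b)+Q(t;b).$$

For $s\ge t$, this follows by summing $F(i+1,t)-F(i,t)\ge F(i+1,i)-F(i,i)$ over $t\le i<s$. For $s<t$, sum $F(s,i+1)-F(s,i)\ge F(i+1,i+1)-F(i+1,i)$ over $s\le i<t$.

Let $\Psi(b,b')=\min_s\big(P(s;b)+Q(s;b')\big)$. Then $\Phi_\eta(G')\ge2E\Psi(b,b')$, whereas $\Phi_\eta(G)=E\Psi(b,b)$. The increments of $P$ and $Q$ are nonincreasing in every demand. Therefore $\Psi$ is submodular in $(b_w,b'_w)$ for every file $w$. Applying (P3) to one file at a time gives $E\Psi(b,b')\ge E\Psi(b,b)$. □

**Theorem 2.3** *Let $G$ have independent demands, and let $\xi>0$. There is a $g$ such that every $n$-lift $H$ of girth greater than $g$ satisfies $\Phi(H)\ge n(\Phi(G)-\xi)$.*

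**Proof:** Choose $\eta\le\xi/(7|G|)$, take $r$ from Lemma 2.1, and let $g=2r+1$. In any lift, if the ball of radius $r$ around a copy of disk $v$ is a tree, then this ball depends only on $v$. So does the expected load $a_v$ of that copy under the local rule. Hence $\Phi(H)\ge n\sum a_v$, and it suffices to show that $\sum a_v\ge\Phi(G)-7\eta|G|$.

Call a cycle *short* if its length is at most $g$. Fix $R\ge g$ and start from $m$ disjoint copies of $G$. As long as possible, cross two copies of an edge of $G$ such that

- both lie on short cycles,
- their distance exceeds $2R+1$, and
- their radius-$R$ balls, rooted at the two edges, are isomorphic by a map that respects the projection to $G$.

The graph remains a lift of $G$ throughout.

*Number of crossings.* Give a short cycle of length $\ell$ the weight $(2d)^{-\ell}$. The short cycles through one edge weigh at most 1 in total. Let these totals be $w,w'$ for the two crossed edges. No short cycle contains both edges. Every new short cycle joins an old cycle through the first edge to one through the second, and its length is the sum of their lengths. The total weight therefore drops by at least $w+w'-ww'\ge(2d)^{-g}$. There are at most $md|G|(2d)^g$ crossings.

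*Cost of a crossing.* In $\mathcal E$, give the two old edges weight $1-z$ and the two new edges weight $z$, for $z\in[0,1]$. Inequality (3) still holds. By the envelope theorem, the derivative of $\min\mathcal E$ in $z$ is a signed sum of these four edge terms at the minimizer.

Compare the whole network with the subnetwork on the two balls. Applying (3) $R$ times shows that their minimizers differ by at most $\mu^R$ at the four endpoints. The two derivatives thus differ by at most $16\mu^R/\eta$. On the two balls, the crossing does not lower $\Phi_\eta$, by Lemma 2.2. In the whole network it therefore costs at most $16\mu^R/\eta$.

*Conclusion.* There are finitely many isomorphism classes of balls. When the process stops, the number of edges on short cycles is therefore bounded independently of $m$. So is the number $Z$ of disks whose radius-$r$ ball is not a tree. By (2) and Lemma 2.1,

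$$m\sum a_v+Z\ \ge\ m\big(\Phi(G)-7\eta|G|\big)-md|G|(2d)^g\cdot16\mu^R/\eta .$$

Divide by $m$, let $m\to\infty$, and then let $R\to\infty$. □

## 3 An Approximation Scheme with Additive Error

The scheme has three stages. (i) Enumerate *templates*, which describe placements made of small clusters. (ii) Test by dynamic programming whether the files can supply the demand that a template requires. (iii) Fill the best template that passes the test.

Let $\Lambda=\lceil\ln(2/\varepsilon)\rceil$. Let $\alpha$ be a power of $1/2$ that is at most a sufficiently small absolute constant times $\varepsilon/\Lambda$. Put $\beta=\alpha^2$ and $B=\alpha^{-2}$. A loss is *negligible* if it is $O(\alpha\Lambda N)$, with an absolute constant.

We also use a parameter $0<\gamma\le1$. From now on, a *constant* is a number computable from $\alpha$, $\Lambda$ and $\gamma$. Section 4.4 specifies constants $\Gamma$ (a power of two), $T$ and $L$. After all of these, we choose a number $\gamma'\le\gamma/\Gamma$ that is sufficiently small in terms of them. The candidates for $\gamma$ are the first $1/\alpha$ terms of the sequence $\gamma_0=1$, $\gamma_{i+1}=\gamma_i'$.

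### 3.1 Cutting the Demands into Pieces

Fix $\gamma$, a residue $a$ modulo $1/\alpha$, and a *truncation vector* $t$, whose entries $t_k\in[0,N]$ are multiples of $\alpha/M$. Each file is processed as follows.

**Rounding.** Let

$$\mathbb G=\{0\}\cup\{2^e(1+i\alpha):\ e,i\in\mathbb Z,\ 2^e\ge\beta,\ 0\le i<1/\alpha\}.$$

Round $\min(D_k,t_k)$ at random to one of its two neighbors in $\mathbb G$, without bias and independently for different files. The result $\tilde D_k$ is at most $2N$. The algorithm uses only its law.

**Layers.** Remove from $[\beta,\gamma'N]$ the intervals $[\Gamma^i,\Gamma^{i+1})$ with $i\equiv a\pmod{1/\alpha}$. The remaining maximal intervals are the *ordinary bands*; there are none if $\gamma'N<\beta$. Each has ratio at most $\rho=\Gamma^{1/\alpha}$ between its ends. The *top band* is $(\gamma N,2N]$.

For each band, file $k$ has a *layer*, whose demand equals $\tilde D_k$ when $\tilde D_k$ lies in that band, and zero otherwise. Layers that are never active are ignored.

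**Pieces.** An ordinary layer whose band starts at $2^e$ is cut into $p=\max(1,2^e/B)$ *pieces*, each with $1/p$ of its demand. Note that $p\le\gamma'N/\beta$. A top layer is a single piece. The positive demands of top pieces lie in $\mathbb L_1=\mathbb G\cap(\gamma N,2N]$, and those of ordinary pieces lie in $\mathbb L_2=\mathbb G\cap[\beta,\rho B]$.

**Shapes.** A *shape* on $\mathbb L_i$ is a probability law on $\mathbb L_i$ whose probabilities are multiples of

$$1\big/\big\lceil|\mathbb L_i|\max\mathbb L_i/(\alpha\min\mathbb L_i)\big\rceil .$$

Take the law of a piece conditional on being active, round its probabilities down, and move the remaining mass to $\min\mathbb L_i$. This gives a shape. It lowers the demand stochastically, and lowers the mean by at most an $\alpha$ fraction. Let the constant $J_i$ bound the number of shapes on $\mathbb L_i$, and put $\delta_i=\alpha^4/J_i$.

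**Kinds.** Consider a piece of file $k$ that has shape $\sigma$ and is active with probability $q$. Let $\delta$ be the relevant $\delta_i$.

- If $q\le\alpha\delta$, the piece is *rare*. Its *kind* is $(\delta,\sigma)$, its *amount* is $q/\delta$, and its *unit size* is $\delta c_k/q$.
- Otherwise it is *frequent*. We round $q$ down to a multiple of $\alpha^2\delta$, losing at most another $\alpha$ fraction of the mean. Its kind is $(q,\sigma)$, its amount is 1, and its unit size is $c_k$.

In both cases the amount times the unit size equals $c_k$. A kind also records whether the piece is top or ordinary, and rare or frequent. The number of kinds is bounded by a constant. The *law* of kind $(q,\sigma)$ is a sample from $\sigma$ with probability $q$, and zero otherwise.

Let $A_t(\kappa,s)$ be the total amount of the pieces that have kind $\kappa$ and unit size at most $s$.

### 3.2 Templates

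Let $p^*$ be the largest power of two not exceeding $\max(1,\gamma N/B)$. A *template* consists of at most $T$ *top slots* and a network with at most $N$ disks. Each file vertex of the network is either an *ordinary slot* or a *branch* of a top slot.

Every slot has a size and a kind, top or ordinary accordingly. The slots have independent demands with the laws of their kinds. A top slot has at most $p^*$ branches, each with the size of the slot and $1/p^*$ of its demand. We require the following.

1. The neighbors of each disk have total size at most $C$.
2. Each component contains a disk and has at most $L$ vertices.
3. At most $T$ pairs (kind, size) occur. Each size is the unit size of some piece, for some truncation vector.
4. The total mean demand of the slots is at most $\Lambda N$.

Let $m(\kappa,s)$ be the number of slots that have kind $\kappa$ and size at most $s$. The next lemma is proved in Section 4.

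**Lemma 3.1** *For some $\gamma$, $a$ and $t$, there is a template $\Theta$ with $\Phi(\Theta)\ge OPT-e^{-\Lambda}N-O(\alpha\Lambda N)$, such that $m(\kappa,s)\le A_t(\kappa,s)$ for every pair $(\kappa,s)$ occurring in $\Theta$.*

### 3.3 Filling a Template

**Lemma 3.2** *Suppose that $m(\kappa,s)\le A_t(\kappa,s)+\alpha$ for every pair occurring in a template $\Theta$. Then a placement of value at least $\Phi(\Theta)-O(\alpha\Lambda N)$ can be found in polynomial time.*

**Proof:** Process the slots of each kind in nondecreasing order of size. For a slot of size $s$, collect unused pieces of its kind and of unit size at most $s$, until their total amount is at least $1-\alpha$. For an ordinary slot, a piece is *blocked*, and may not be taken, if its layer already has a piece in the same component. If the collection cannot be completed, return its pieces and leave the slot empty.

The amount in a slot is at most 1, so the files of its pieces have total size at most $s$. Store these files on all disks adjacent to the slot or to its branches. By requirement 1, this is a placement.

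*Empty slots.* The pieces in one component have total amount at most $L$. The blocked amount is therefore at most $X=L\gamma'N/\beta$; for top kinds we take $X=0$. Consider the last empty slot of kind $\kappa$, and let $s$ be its size. When it was processed, at least $A_t(\kappa,s)-X-1$ slots of this kind had been filled. Hence at most $X+2$ slots of kind $\kappa$ are empty.

For frequent top kinds $A_t$ is integral, so no slot is empty. For rare top kinds, the empty slots have total mean at most $2J_1\cdot\delta_1\cdot2N=4\alpha^4N$. Ordinary slots exist only if $\gamma'N\ge\beta$. In that case the empty ones have total mean at most a constant times $\gamma'N$, which is at most $\alpha N$ by the choice of $\gamma'$.

*Filled slots.* Suppose first that all layers are independent. The slots relevant to one component use disjoint sets of layers, so they are independent. A frequent slot receives at least its prescribed demand, in distribution. A rare slot contains an active piece with probability at least $1-e^{-(1-\alpha)\delta}\ge(1-2\alpha)\delta$, and the first active piece has the prescribed shape.

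Each piece owns a fixed fraction of the demand of its layer, so the components can route their flows separately. By linearity of expectation, (P1) and requirement 4, the total value is at least $\Phi(\Theta)$ minus a negligible loss.

*True demands.* The layers of a file are in fact mutually exclusive. Fix the demands of the other files, and let $f$ be the maximum flow as a function of the layer demands $Y_1,Y_2,\dots$ of this file. By (P2),

$$f(Y)\le f(0)+\sum_i\big(f(Y_ie_i)-f(0)\big),$$

with equality when at most one layer is active. The expectation of the right side depends only on the marginals. Thus, making the layers exclusive, one file at a time, does not lower the value. By Jensen's inequality and monotonicity, neither does undoing the rounding and the truncation. □

### 3.4 The Scheme

**Theorem 3.3** *For every fixed $\varepsilon>0$, a placement of value at least $OPT-\varepsilon NV$ for SDP can be found in deterministic polynomial time.*

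**Proof:** Try all $\gamma$ and $a$. A template is specified by a constant number of kinds and sizes, and by the multiplicities of a constant number of possible components. The sizes come from a list of polynomial length, and the multiplicities are at most $N$. There are therefore polynomially many templates. The value of each is a sum over components of constant size, and can be computed exactly.

Fix a template. Each choice of $t_k$ contributes a known vector to the at most $T$ relevant numbers $A_t(\kappa,s)$. Round its entries up to multiples of $\alpha/M$. A dynamic program over the files decides whether some choice of $t$ reaches $m(\kappa,s)$ in every coordinate. The sums can be capped at these targets, so there are polynomially many states.

A successful choice satisfies the hypothesis of Lemma 3.2, and the template of Lemma 3.1 passes the test. Fill the passing template of largest value. The total loss is $e^{-\Lambda}N+O(\alpha\Lambda N)\le\varepsilon N$. □

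## 4 Existence of a Good Template

We prove three lemmas and then apply them to an optimal placement.

### 4.1 Bounding the Total Demand

**Lemma 4.1** *There is a truncation vector such that $\sum_kE\tilde D_k\le\Lambda N$, and an optimal placement has value at least $OPT-(e^{-\Lambda}+2\alpha)N$ under the demands $\tilde D_k$.*

**Proof:** Build a directed network with a node $(k,z)$ for each value $z$ of each $D_k$, and write $\pi_{kz}=\Pr(D_k=z)$. Its arcs go

- from the source to $(k,z)$, with capacity $z\pi_{kz}$,
- from $(k,z)$ to each disk $j\in S_k$, with capacity $\pi_{kz}$, and
- from each disk to the sink, with capacity $\Lambda$.

Take a maximum flow, and write its value on the arc from $(k,z)$ to $j$ as $\pi_{kz}y_{kj}(z)$. Let $Y$ be the set of disks reachable from the source in the residual network. Each disk of $Y$ receives exactly $\Lambda$. Moreover,

$$\sum_{j\notin Y}y_{kj}(z)=\min(z,|S_k\setminus Y|).$$

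Indeed, a reachable node $(k,z)$ saturates all its arcs to disks outside $Y$. An unreachable node has a saturated source arc and sends nothing to $Y$.

Put $D'_k=\sum_jy_{kj}(D_k)\le\min(D_k,N)$. These demands have total mean at most $\Lambda N$. They suffice to reproduce the part of an optimal flow that enters disks outside $Y$, while also offering $y_{kj}(D_k)$ to each $j\in Y$. By (P4), the loss is at most $e^{-\Lambda}N$.

Choose $t_k\le N$ with $E\min(D_k,t_k)=ED'_k$. Then $E\min(D_k,t_k,s)\ge E\min(D'_k,s)$ for all $s$. On a bounded interval, a nondecreasing concave function is a constant plus a nonnegative mixture of the functions $\min(\cdot,s)$. Hence replacing $D'_k$ by $\min(D_k,t_k)$, one file at a time, loses nothing. Rounding all $t_k$ down to multiples of $\alpha/M$ loses at most $\alpha$.

Finally, fix the truncated demands and a flow $\phi$. When a demand $z$ is rounded to $\tilde z$, multiply the flows of its file by $\tilde z/z$. This factor has mean 1. Its variance is at most $\alpha^2$ if $z\ge\beta$, and at most $\beta/z$ otherwise. Since $\phi_{kj}\le\min(1,z)$, the load of each disk has variance at most $\alpha^2$. Its expected excess is thus at most $\alpha$. □

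### 4.2 Bundling Rare Demands

**Lemma 4.2** *Consider a network with $N'$ disks, and a set $\mathcal R$ of files that are independent of each other and of the rest. Each $u\in\mathcal R$ has a size $c_u$, one of $J$ shapes, and activity probability $q_u\le\alpha\delta$, where $\delta=\alpha^4/J$. Suppose that their demands are at most $2N'$ and have total mean at most $\Lambda N'$.*

*Then we can turn some files $u\in\mathcal R$ into* bundles*, with activity probability $\delta$ and size $\delta c_u/q_u$, and delete the other files of $\mathcal R$ and some edges, so that the following hold.*

*(a) $\Phi$ decreases by $O(\alpha\Lambda N')$.*

*(b) For all $\sigma$ and $s$, the number of bundles with shape $\sigma$ and size at most $s$ is at most $\sum q_u/\delta$. The sum is over the $u\in\mathcal R$ with shape $\sigma$ and $\delta c_u/q_u\le s$.*

*(c) For a disk, let $Z$ be any set of its former neighbors in $\mathcal R$ with $\sum_Zq_u\le\alpha/4$. Then its bundles, together with $Z$ at the original sizes, fit in the space that $\mathcal R$ formerly used on this disk.*

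**Proof:** At each disk, sort the neighbors in $\mathcal R$ by nonincreasing $c_u/q_u$. Delete the edges to the shortest prefix with $\sum q_u\ge\alpha$, or all these edges if there is no such prefix. This costs at most $2\alpha$ per disk.

Select each $u$ as a bundle independently, with probability $(1-\alpha)q_u/\delta$. Averaged over the selection, the files are independently active with probabilities $(1-\alpha)q_u$. The expected loss is at most $\alpha\Lambda N'$.

For (c), consider a disk at which the prefix exists; the other disks have no bundles. Let $\varrho$ be the least ratio $c_u/q_u$ in the prefix, and let $A$ be the total size of the neighbors after it. The total size of the bundles at this disk has mean $(1-\alpha)A$ and variance at most $\delta\varrho A$. It exceeds $A+\alpha\varrho/2$ with probability at most

$$\frac{\delta\varrho A}{(\alpha A+\alpha\varrho/2)^2}\le\frac{\delta}{2\alpha^2}\le\alpha .$$

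In that event, delete the edges between this disk and the bundles. Now, the part of the prefix outside $Z$ has size at least $3\alpha\varrho/4$, and the part of $Z$ outside the prefix has size at most $\alpha\varrho/4$. This gives (c).

For (b), sort the files of shape $\sigma$ by nondecreasing $c_u/q_u$. Let $Q_\sigma$ be the sum of their probabilities $q_u$, and let $m_\sigma\le2N'$ be the mean of $\sigma$. Over all prefixes, take the largest excess of the number of bundles over $\sum q_u/\delta$. By Doob's inequality [8], its expectation is at most $2\sqrt{Q_\sigma/\delta}$. Delete that many of the smallest bundles, rounding up. Since $\sum m_\sigma Q_\sigma\le\Lambda N'$, the Cauchy–Schwarz inequality bounds the expected cost by

$$\sum_\sigma\delta m_\sigma\big(1+2\sqrt{Q_\sigma/\delta}\big)\le2\delta JN'+2N'\sqrt{2\delta J\Lambda}=O(\alpha\Lambda N').$$

Some outcome of the selection therefore satisfies (a). □

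### 4.3 Reducing the Number of Copies

The essential point of the next lemma is that the degree bound is linear in the largest demand of a file.

**Lemma 4.3** *Let $G$ have $N$ disks and demands in $\mathbb G$ of total mean at most $\Lambda N$. Suppose that the demands are independent given a variable $\omega$ with at most $K$ values. Let $s_u$ be the largest demand of $u$, and put $\Delta=3K\alpha^{-9}$.*

*For every $g$ there is a spanning subgraph $H$ of some $n$-lift of girth greater than $g$, such that each copy of each file $u$ has degree at most $\Delta s_u$, and $\Phi(H)/n\ge\Phi(G)-O(\alpha\Lambda N)$. Here all copies share $\omega$ and are independent given $\omega$.*

**Proof:** By Lemma 2.1, choose a local rule, of radius $r$, that loses at most $\alpha nN$ on every $n$-lift. Choose a lift of girth greater than $\max(g,2r+2)$, and large enough that Theorem 2.3 applies with $\xi=\alpha N$ for each value of $\omega$. Fix $\omega$, and let $\phi$ be the local flow.

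For an edge $e=uv$, put $f_e(z)=E[\phi_e\mid b_u=z]$. Let $\tau=\alpha^7$, and keep $e$ independently with probability

$$p_e=\min\big(1,\max_zf_e(z)/\tau\big).$$

Call $e$ *heavy* if $p_e=1$, and *light* if $0<p_e<1$. The other edges carry no flow. We construct a flow on the kept edges.

*Heavy edges.* Let $U(w)$ be the set of vertices joined to $w$ by a heavy path of length at most $r$. Let $E_w$ denote expectation conditional on the demands in $U(w)$. If $uv$ is heavy, then by the girth bound $U(u)$ and $U(v)$ contain the same vertices among those that determine $\phi_{uv}$. Hence $E_u\phi_{uv}=E_v\phi_{uv}$, and we send this amount along $uv$.

Let $y_w$ be $E_w$ of the total flow of $\phi$ on the light edges at $w$. The heavy edges leave at least $y_w$ of the capacity of $w$ unused.

*Light edges.* For a disk $v$, put $\ell_v=Ey_v$. For a file $u$, put $\ell_u=E[y_u\mid b_u]$. Define

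$$\zeta_w=\begin{cases}y_w/\ell_w&\text{if }\ell_w\ge\alpha b_w>0,\\0&\text{otherwise.}\end{cases}$$

Thus $\zeta_w\le1/\alpha$. On a kept light edge $e=uv$, send $f_e(b_u)\zeta_u\zeta_v/p_e$.

By the girth bound, the set $U(w)$ and the sets $U(w')$ of the light neighbors $w'$ of $w$ are pairwise disjoint. The corresponding variables are therefore independent. In particular, the expected flow on light edges is preserved, apart from the cases where $\ell_w<\alpha b_w$. These cases cost at most $\alpha\sum_wEb_w$.

The light load at $w$ is $\zeta_w$ times a sum. Given the demands in $U(w)$, the terms of this sum are independent, lie in $[0,\tau/\alpha]$, and have total mean at most $\ell_w\le b_w$. The conditional expected excess of the light load over $y_w$ is thus at most

$$\alpha^{-1}\sqrt{b_w\tau/\alpha}=\alpha^2\sqrt{b_w}\le\alpha b_w,$$

since positive capacities are at least $\alpha^2$. By (P1), the kept edges lose at most $2\alpha\sum_wEb_w$ in expectation.

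*Degrees.* Take the union of the kept edges over all values of $\omega$. We have $\sum_{e\ni u}f_e(z)\le z$, and the points of $\mathbb G$ up to $s_u$ sum to at most $3s_u/\alpha$. The expected degree of a copy of $u$ is therefore at most $\alpha\Delta s_u$. Delete all edges of any copy whose degree exceeds $\Delta s_u$. By Markov's inequality, this costs at most $\alpha\Lambda nN$ in expectation. Some outcome is as required. □

### 4.4 Proof of Lemma 3.1

The constants $J_1$ and $\delta_1$ do not depend on $\Gamma$. Put $h=\lceil2\Lambda/(\alpha\gamma\delta_1)\rceil$. Let $K$ be a constant bounding $(|\mathbb L_1|+1)^h$, let $\Delta=3K\alpha^{-9}$, and let $\Gamma$ be a power of two with $\Gamma\ge8\Delta\Lambda/\alpha^2$. Start from an optimal placement and the vector $t$ of Lemma 4.1.

**Step 1: Separating the layers.** By averaging, choose first $\gamma$ and then $a$ so that values outside the bands contribute at most $2\alpha\Lambda N$ to $\sum E\tilde D_k$. Replace these values by zero.

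Number the bands upwards. Let $s_i$ be the upper end of band $i$, and let $q_{ki}$ be the probability that $\tilde D_k$ lies in it. Band $i+1$ starts at or above $\Gamma s_i$, so

$$\sum_k\sum_{i<i'}s_i\,q_{ki'}\le\frac2\Gamma\sum_kE\tilde D_k\le\frac{2\Lambda N}{\Gamma}.\tag{4}$$

Replace each file by its layers, made independent, and join each layer to all the disks of the file. If only the highest active layer is used, the probability of each value in band $i$ is multiplied by at least $1-\sum_{i'>i}q_{ki'}$. By (4), the loss is negligible. The storage constraints may now be violated, since every layer has size $c_k$. Step 4 restores them.

**Step 2: The top slots.** Round the top layers as in Section 3.1, and apply Lemma 4.2 to the rare ones. The bundles and the frequent top layers become the top slots. By part (b), they satisfy $m(\kappa,s)\le A_t(\kappa,s)$.

The activity probabilities of the top layers sum to at most $\Lambda/\gamma$, so there are at most $h$ top slots. Let $\omega$ be the vector of their demands. It takes at most $K$ values.

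**Step 3: Pieces and branches.** Cut each ordinary layer into its pieces, and each top slot into $p^*$ branches. Give each edge of a vertex being cut to a uniformly random part.

Suppose that a demand $z>0$ is cut into $p>1$ parts, so that $z/p\ge B$. For a fixed flow, the load of a part has mean and variance at most $z/p$, because each edge carries at most 1. Its expected excess is at most $\sqrt{z/p}\le\alpha z/p$. Hence some distribution of the edges has negligible loss.

Next, make the pieces of each ordinary layer independent, one piece at a time. By (P2) and (P3), this loses nothing. Round them as in Section 3.1, at negligible loss. Call the resulting network $G$. Its demands are independent given $\omega$.

**Step 4: Restoring the storage constraints.** Apply Lemma 4.3 to obtain $H$, with the constant girth required in Step 6. By taking disjoint copies, we may assume that $n$ is as large as we wish. Losses in $H$ are negligible if they are $O(\alpha\Lambda nN)$.

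Say that file $k$ *occupies* a disk $j$ of $H$ if $j$ is adjacent to a copy of an ordinary piece of $k$. Let $i(k,j)$ be the lowest band of such a piece, and put

$$Z_j=\sum_{k\text{ occupies }j}\ \sum_{i'>i(k,j)}q_{ki'} .$$

The copies of the pieces of one layer in band $i$ have at most $n\Delta s_i$ edges altogether. By (4), $\sum_jZ_j\le2n\Delta\Lambda N/\Gamma\le\alpha^2nN/4$. Delete all edges of the at most $\alpha nN$ disks with $Z_j>\alpha/4$.

At every other disk $j$, and for each $k$ that occupies it, delete the edges that belong to higher ordinary layers of $k$ or to a frequent top layer of $k$. By (P1), this costs at most $Z_j$.

A file without a rare top layer now takes space at most once on $j$. Among the files with a rare top layer, those that occupy $j$ have top probabilities summing to at most $\alpha/4$. By Lemma 4.2(c), they fit together with the bundles. All storage constraints therefore hold.

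**Step 5: Bounding degrees and sizes.** Apply Lemma 4.2, with $N'=nN$, to the rare ordinary pieces of $H$. The bundles and the frequent ordinary pieces become the ordinary slots. The storage constraints still hold, and at most $nA_t(\kappa,s)$ of these slots have kind $\kappa$ and size at most $s$.

Each ordinary slot has mean at least $\alpha\delta_2\beta$, and their total mean is at most $\Lambda nN$. There are at most $hnN$ branches. Thus $|H|$ is at most a constant times $nN$. All demands are at most $\max(\rho B,4B/\gamma)$, so the file vertices have constant degree. Deleting the edges of at most $\alpha nN$ disks bounds all degrees by a constant.

Sort the $n_\kappa$ ordinary slots of each kind $\kappa$ by nondecreasing size, and form consecutive groups of $\lceil\alpha n_\kappa\rceil$ slots. Delete the first group, and lower every other size to the least size in its group. For large $n$ the loss is negligible. Groups $2,\dots,i$ contain no more slots than groups $1,\dots,i-1$, whose old sizes were at most the new size of group $i$. Hence the bound $nA_t(\kappa,s)$ still holds.

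Define the *type* of an ordinary slot to be its kind and size. The type of a branch is its top slot, and the disks form one more type. The number of types is bounded by a constant $T\ge h$.

**Step 6: Forming small components.** By Step 5 and Lemma 2.1, a local rule of constant radius $r$ loses at most $\alpha nN$ on $H$. This radius does not depend on the girth, so we may have required girth greater than $2r+1$ in Step 4.

Let $\chi_0(w)$ be the type of $w$. Let $\chi_{i+1}(w)$ consist of $\chi_i(w)$ and the multiset of the values $\chi_i$ at the neighbors of $w$. Call $\chi_r(w)$ the *color* of $w$. There is a constant number of possible colors.

When the ball of radius $r$ around a disk is a tree, the color determines this typed tree. Indeed, one unfolds the multisets, removing at each non-root vertex the entry of its parent. The color therefore determines both the expected load of the disk under the local rule and the total size of its neighbors.

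Let $z$ be the vector that counts the vertices of each color occurring in $H$. For each pair of $\chi_{r-1}$-values, the edges joining them can be counted from either side. This gives a homogeneous linear system for $z$, with bounded dimensions and bounded integer coefficients.

Conversely, any nonnegative integer solution is realized by a bipartite multigraph: create the vertices, and match their half-edges according to these pairs. Induction on $i$ shows that each vertex has the values $\chi_i$, $i\le r$, prescribed by its assigned color. Passing to a lift preserves colors.

By Carathéodory's theorem, $z/n$ is a nonnegative combination of a constant number of extreme rays of the cone of nonnegative solutions. By Cramer's rule, each ray contains a nonzero integer vector with entries bounded by a constant. Realize this vector, and lift it to girth greater than $2r+1$ by the construction of Section 2.3. We obtain

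$$z/n=\sum_i\lambda_iz^i,\qquad\lambda_i\ge0,$$

where $z^i$ counts the colors of a graph $H_i$, and $\sum_i|H_i|$ is at most a constant $L'$.

Let $\Theta$ consist of $\lfloor\lambda_i\rfloor$ copies of each $H_i$, with isolated file vertices removed. It has at most $1/n$ times as many vertices of each type as $H$. Thus it has at most $N$ disks and at most $p^*$ branches of each top slot, and $m(\kappa,s)\le A_t(\kappa,s)$. The last inequality also implies requirement 4. The storage constraints hold, and the local rule gives

$$\Phi(\Theta)\ge\Phi(H)/n-\alpha N-L'.$$

Put $L=(h+1)L'/\alpha$. If $N\ge L'/\alpha$, then $\Theta$ is the required template.

If $N<L'/\alpha$, then choosing $\gamma'\le\alpha\beta/L'$ ensures that $\gamma'N<\beta$. In this case there are no ordinary layers. The network $G$ of Step 3 then satisfies the storage constraints and has at most $(h+1)N\le L$ vertices. With its isolated file vertices removed, it is the required template. □

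## 5 From Additive to Multiplicative Error

Theorem 3.3 says little when $OPT$ is much smaller than $N$. In that case, we show that competition between files can be ignored. Define the *relaxed value* of a placement as

$$P=\sum_kE\min(D_k,|S_k|).$$

It is at least the true value. Let $P^*$ be its maximum over all placements.

Offer each copy of file $k$ the demand $\min(D_k,|S_k|)/|S_k|\le1$, and call the mean of this offer the *weight* of the copy. The weights of all copies sum to $P$. We assume that $\varepsilon\le1/10$.

**Lemma 5.1** *From a placement of relaxed value $P$, one can compute a placement of true value at least*

$$(1-\varepsilon)\frac{PN}{N+2P/\varepsilon}.$$

*This is at least $(1-3\varepsilon)P$ if $P\le\varepsilon^2N$, and at least $\varepsilon^2N/2$ otherwise.*

**Proof:** Split the content of each disk greedily into groups, each a single copy or a set of weight at most $\varepsilon$, such that any two consecutive groups weigh more than $\varepsilon$ together. There are at most $N+2P/\varepsilon$ groups. Store the $N$ heaviest on separate disks. A single copy serves its full weight. By (P4), a group of weight $w\le\varepsilon$ serves at least $1-e^{-w}\ge(1-\varepsilon)w$. □

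The relaxed problem can be approximated by magnifying the probabilities of the demands. This works because Theorem 3.3 allows arbitrary distributions.

**Lemma 5.2** *A placement of relaxed value at least $(1-6\varepsilon)P^*$ can be found in polynomial time.*

**Proof:** The gains $\pi_k(i)=E\min(D_k,i)-E\min(D_k,i-1)$ are nonincreasing in $i$. We may assume that $P^*>0$. Since $P^*$ is within a factor $MN$ of $\max_k\pi_k(1)$, we can guess $\hat P\in[P^*,2P^*]$. Relaxed values are easy to compute, so we can keep the best outcome over all guesses.

Put $\theta=\hat P/(\varepsilon^2N)$, and let $a_k$ be the number of gains of file $k$ that exceed $\theta$. Then $\sum a_k<\varepsilon^2N$. Otherwise, $\lceil\varepsilon^2N\rceil$ copies on separate disks would have relaxed value greater than $\hat P$. Let $A$ be the sum of these gains.

Define a new instance with the same sizes and disks, and with independent demands in $\{0,\dots,N\}$ given by

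$$\Pr(D'_k\ge i)=\pi_k(a_k+i)/\theta\qquad(1\le i\le N).$$

For any placement, its relaxed values $P$ and $P'$ in the two instances satisfy $\theta P'\le P\le A+\theta P'$. The relaxed optimum of the new instance therefore lies between $(P^*-A)/\theta$ and $\varepsilon^2N$. By Lemma 5.1, its true optimum is at least $(1-3\varepsilon)(P^*-A)/\theta$.

Apply Theorem 3.3 to the new instance with error $\varepsilon^3N$. For each $k$, add $a_k$ extra disks that hold only file $k$. In the original instance, the result has relaxed value

$$A+\theta P'\ \ge\ (1-3\varepsilon)P^*-\theta\varepsilon^3N\ \ge\ (1-5\varepsilon)P^*.$$

It uses at most $(1+\varepsilon^2)N$ disks. Keep the $N$ disks of largest weight. By concavity of $i\mapsto E\min(D_k,i)$, their relaxed value is at least their total weight. □

We can now prove the main result.

**Theorem 5.3** *Stochastic data placement on identical disks, with arbitrary file sizes and arbitrary independent, explicitly given demand distributions, admits a deterministic PTAS.*

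**Proof:** Compute the placement of Lemma 5.2, and let $P$ be its relaxed value.

If $P\le\varepsilon^2N$, then Lemma 5.1 gives a placement of value at least $(1-3\varepsilon)(1-6\varepsilon)P^*\ge(1-9\varepsilon)OPT$.

Otherwise, Lemma 5.1 shows that $OPT\ge\varepsilon^2N/2$. Theorem 3.3, applied with error $\varepsilon^3N$, then gives value at least $(1-2\varepsilon)OPT$. Rescaling $\varepsilon$ completes the proof. □

## References

[1] M. Aktaş and E. Soljanin. Controlling data access load in distributed systems. arXiv:2312.10360, 2023.

[2] D. Alemán Espinosa, N. Garg, S. Ibrahimpur, N. Olver and C. Swamy. Stochastic load balancing with machine reservations. arXiv:2607.25183, 2026.

[3] S. Behnezhad, M. Derakhshan and M. Hajiaghayi. Stochastic matching with few queries: (1−ε) approximation. In *Proc. of STOC*, 2020.

[4] C. Chekuri and S. Khanna. A polynomial time approximation scheme for the multiple knapsack problem. *SIAM J. on Computing*, 35(3):713–728, 2006.

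[5] X. Chen, J. Zhang and Y. Zhou. Optimal sparse designs for process flexibility via probabilistic expanders. *Operations Research*, 63(5), 2015.

[6] P. Csikvári. Extremal regular graphs: the case of the infinite regular tree. arXiv:1612.01295, 2016.

[7] L. DeValve, S. Pekeč and Y. Wei. Approximate submodularity in network design problems. *Operations Research*, 71(4), 2023.

[8] J. L. Doob. *Stochastic Processes*. Wiley, 1953.

[9] G. Elek. On the limit of large girth graph sequences. *Combinatorica*, 30(5), 2010.

[10] W. Fernandez de la Vega and G. S. Lueker. Bin packing can be solved within 1+ε in linear time. *Combinatorica*, 1(4):349–355, 1981.

[11] L. Golubchik, S. Khanna, S. Khuller, R. Thurimella and A. Zhu. Approximation algorithms for data placement on parallel disks. In *Proc. of SODA*, 223–232, 2000.

[12] W. C. Jordan and S. C. Graves. Principles on the benefits of manufacturing process flexibility. *Management Science*, 41(4):577–594, 1995.

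[13] S. Kashyap and S. Khuller. Algorithms for non-uniform size data placement on parallel disks. *J. of Algorithms*, 60(2):144–167, 2006.

[14] J. Li and W. Yuan. Stochastic combinatorial optimization via Poisson approximation. In *Proc. of STOC*, 2013.

[15] W. Li, X. Niu, Y. Wei and J. Xu. Optimality of random regular graphs in sparse network designs. arXiv:2606.14995, 2026.

[16] N. Ruozzi. The Bethe partition function of log-supermodular graphical models. arXiv:1202.6035, 2012.

[17] H. Shachnai and T. Tamir. Approximation schemes for generalized two-dimensional vector packing with application to data placement. *J. of Discrete Algorithms*, 10, 2012. Preliminary version in *Proc. of APPROX*, 2003.

[18] D. Simchi-Levi and Y. Wei. Understanding the performance of the long chain and sparse designs in process flexibility. *Operations Research*, 60(5), 2012.

[19] D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26(2):305–321, 1978.

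[20] J. L. Wolf, P. S. Yu and H. Shachnai. Disk load balancing for video-on-demand systems. *Multimedia Systems*, 5:358–370, 1997.
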